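# INDUCTIVE INFERENCE FROM ALL POSITIVE AND RANDOMLY REPORTED NEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

**Keywords:** Formal languages, identification in the limit, negative data, probabilistic inference, β-expansions

## 1. Introduction

In Gold's model of inductive inference [5], a machine reads an infinite stream of facts about an unknown language and must eventually settle on a correct description of it. Every indexed family of recursive languages can be inferred when the stream contains all positive and all negative facts. From positive facts alone, even the regular languages cannot be inferred.

Angluin [1] uses finite *tell-tale sets* to characterize the indexed families that are inferable from positive data. Motoki [9] extends this characterization to the case where observers add negative facts prescribed by an *advisor*, and shows that well-chosen facts make more families inferable. Baliga, Case and Jain [2] study small amounts of well-chosen negative data for recursively enumerable languages; see [6] for a survey, which also briefly considers random negative data.

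When inference need only succeed with some probability, the classical hierarchies are discrete, with steps at the probabilities $1/n$. Pitt [11] shows this for functions, and Meyer [8] for unconstrained inference of indexed families from positive data. Charikar, Pabbaraju and Tewari [4] give a multilevel tell-tale condition for the related problem of inference with $n$ simultaneous guesses.

In this paper, we determine how useful negative data are when nobody chooses them. We keep Motoki's model, in which the guesses are indices of a given indexed family, but let the observers report each negative fact independently at random. Our main theorem gives an exact formula for the *optimal probability* of every indexed family, that is, the supremum of the success probabilities that a coin-tossing machine can guarantee for all its languages. The reporting rate may be any computable rational-valued function of the string. For a constant rational rate $0<p<1$, we obtain the following results.

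1. Every indexed family is inferable with probability $p$. For the regular languages, no machine does better.
2. For deterministic machines, the optimal probability is always $1$ or $1-(1-p)^d$ with $d$ a positive integer. Coin tosses can increase it.
3. For coin-tossing machines, we determine the closure of the set of optimal probabilities. For $p\ge 1/2$ it is a Cantor set of measure zero. For $p<1/2$ it is the whole interval $[p,1-p]$ together with a Cantor set of measure zero.

We know of no earlier determination of these probabilities at any rate strictly between $0$ and $1$.

## 2. Preliminaries

Section 2.1 recalls Motoki's model and theorem. Section 2.2 makes the advisor random.

### 2.1. Inductive inference with an advisor

Let $\Sigma$ be a finite alphabet containing the symbol $a$, and let $x_1,x_2,\ldots$ list $\Sigma^*$ in length-lexicographic order. We write $\bar L$ for $\Sigma^*-L$. An *indexed family* is a sequence $\mathcal L=L_1,L_2,\ldots$ of nonempty languages for which "$x\in L_i$" is decidable uniformly in $x$ and $i$. An index $i$ is *primary* if $L_k\ne L_i$ for every $k<i$.

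A *system* for $\mathcal L$ is a sequence $T$ of finite sets $T_i\subseteq L_i$ that one effective procedure enumerates, given $i$. The procedure need not halt. We write $T_i^{(n)}$ for the part enumerated within $n$ steps.

For $B\subseteq\bar L$, a *$B$-positive presentation* of $L$ is an infinite sequence of positive facts $(x,1)$ with $x\in L$ and negative facts $(x,0)$ with $x\notin L$, in which every string of $L\cup B$ occurs. An *inference machine* is an effective procedure that reads facts and outputs indices as guesses. It may toss fair coins, and is *deterministic* if it does not. It *succeeds* on a presentation of $L$ if its guesses converge to an index of $L$; a finite sequence of guesses converges to its last term.

An *advisor* is an arbitrary function $A$ with $A(j)\subseteq\bar L_j$ for every $j$.

**Theorem 2.1** [9]. *Let $A$ be an advisor for an indexed family $\mathcal L$. The following are equivalent.*

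(i) *Some deterministic machine succeeds, for every $j$, on every $A(j)$-positive presentation of $L_j$.*

(ii) *There is a system $T$ such that no $i,j$ satisfy both $T_i\subseteq L_j\subsetneq L_i$ and $A(j)\subseteq\bar L_i$.*

### 2.2. Inductive inference with randomly reported negative data

A *rate* is a computable function $p$ from $\Sigma^*$ to the rationals in $[0,1]$. Let $R$ be the random set that contains each string $x$ independently with probability $p(x)$. We use the random advisor $A(j)=R-L_j$. For $L_j\subseteq L_i$, the condition $A(j)\subseteq\bar L_i$ of Theorem 2.1 then has probability

$$q(j,i)=\prod_{x\in L_i-L_j}(1-p(x)).$$

A machine *infers $\mathcal L$ with probability $v$* if, for every $j$, there is an event of probability at least $v$ (over $R$ and the coins) on which it succeeds on every $(R-L_j)$-positive presentation of $L_j$. Thus an adversary who knows all the random choices may order the facts and add true negative facts. The *optimal probability* $\mathrm{opt}_p(\mathcal L)$ is the supremum of such $v$ over all machines.

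We also use a weaker requirement. A *text* for $L$ is a sequence $t=t_1,t_2,\ldots$ with range $L$. For $B\subseteq\bar L$, let $t[B]$ be the presentation whose $n$th block consists of $(t_n,1)$, followed by $(x_n,0)$ if $x_n\in B$. A machine *weakly infers $\mathcal L$ with probability $v$* if, for every $j$ and every text $t$ for $L_j$, it succeeds on $t[R-L_j]$ with probability at least $v$. Here the order is fixed in advance and no facts are added.

## 3. The value of randomly reported negative data

For a system $T$, define

$$U_T(j)=\{\,i\mid i\text{ is primary and }T_i\subseteq L_j\subseteq L_i\,\},\qquad W_T(j)=\sum_{i\in U_T(j)}q(j,i).$$

Both depend on $j$ only through $L_j$. The primary index of $L_j$ contributes $1$ to the sum. Enlarging the sets $T_i$ cannot increase $W_T(j)$.

**Theorem 3.1.** *Let $\mathcal L$ be an indexed family, $p$ a rate, and $v\in(0,1]$ a rational number.*

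(a) *If some system $T$ satisfies $W_T(j)\le 1/v$ for every $j$, then some machine infers $\mathcal L$ with probability $v$.*

(b) *If some machine weakly infers $\mathcal L$ with a probability $v'>v$, then such a system exists.*

*Consequently, with $1/\infty=0$,*

$$\mathrm{opt}_p(\mathcal L)=\frac{1}{\inf_T\ \sup_j\ W_T(j)},$$

*and weak inference has the same optimal probability.*

We first arrange that the languages indexed by $U_T(j)$ are nested. The idea comes from the nested "critical languages" of Kleinberg and Mullainathan [7]. Call a system $T$ *normal* if for all $k<i$,

- (N1) $T_i\subseteq L_k$ implies $L_i\subseteq L_k$;
- (N2) $T_k\cap L_i\subseteq T_i$.

**Lemma 3.2.** *Every system can be enlarged to a normal one. If $T$ is normal and $j$ is primary, then:*

(i) *$j$ is the largest element of $U_T(j)$;*

(ii) *if $k<i$ are in $U_T(j)$, then $L_i\subsetneq L_k$;*

(iii) *if $i\in U_T(j)$, then $U_T(i)=\{k\in U_T(j)\mid k\le i\}$.*

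**Proof.** Define $T'_i$ by recursion on $i$. It consists of $T_i$ and, for each $k<i$, the set $T'_k\cap L_i$ and the first string of $L_i-L_k$ if there is one. These sets are finite, can be enumerated uniformly by dovetailing, and form a normal system.

Now let $T$ be normal. If $i\in U_T(j)$ and $i>j$, then (N1) gives $L_i\subseteq L_j$. Hence $L_i=L_j$, although $i$ is primary. This proves (i).

In (ii) we have $T_i\subseteq L_j\subseteq L_k$, so (N1) gives $L_i\subseteq L_k$. The inclusion is strict because $i$ is primary.

For (iii), if $k\in U_T(j)$ and $k\le i$, then $T_k\subseteq L_j\subseteq L_i\subseteq L_k$, so $k\in U_T(i)$. Conversely, let $k\in U_T(i)$. Then $k\le i$ by (i), and $T_k\subseteq T_i$ by (N2). Hence $T_k\subseteq L_j\subseteq L_i\subseteq L_k$. □

**Proof of Theorem 3.1.** (a) We may assume that $T$ is normal, and we omit the subscript $T$. We run the machine of [9] on a randomly chosen subfamily. For primary $i$, put

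$$b_i=1-v\,(W(i)-1),\qquad a_i=v/b_i .$$

The hypothesis gives $v\le b_i\le 1$, so $0<a_i\le1$. The machine uses its coins as the binary digits of independent uniform numbers $\xi_1,\xi_2,\ldots\in[0,1]$. Call $i$ *active* if it is primary and $\xi_i<a_i$. We discard the null event that $\xi_i=a_i$ for some primary $i$.

Activity can be decided in the limit. Let $W^{(n)}(i)$ be obtained from the definition of $W(i)$ by considering only indices $k\le i$, replacing $T_k$ by $T_k^{(n)}$, and looking only at $x_1,\ldots,x_n$ when comparing languages and forming products. For primary $i$, Lemma 3.2(i) gives $W^{(n)}(i)\to W(i)$. Hence the computable rationals

$$a_i^{(n)}=v\big/\max\{v,\ 1-v(W^{(n)}(i)-1)\}$$

converge to $a_i$. Call $i$ *$n$-active* if $L_i$ differs on $\{x_1,\ldots,x_n\}$ from every $L_k$ with $k<i$, and the first $n$ digits of $\xi_i$ form a number below $a_i^{(n)}$. For each $i$ and all large $n$, the index $i$ is $n$-active exactly when it is active.

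Let $P(n)$ and $N(n)$ be the sets of strings in the positive and in the negative facts among the first $n$ inputs. The machine is as follows.

```
for n := 1 to +∞ do
  begin
    read the n-th fact;
    output the least n-active i ≤ n such that
        T_i^(n) ⊆ P(n) ⊆ L_i  and  N(n) ∩ L_i = {},
      or n+1 if there is none
  end
```

Fix a primary $j$ and an $(R-L_j)$-positive presentation of $L_j$. For each $i$, the outcome of the test is eventually constant. It is eventually positive exactly when $i$ is active, $i\in U(j)$, and no presented negative fact lies in $L_i$.

Call $i\in U(j)-\{j\}$ an *obstacle* for $j$ if $i$ is active and $R\cap(L_i-L_j)=\emptyset$. Let $E_j$ be the event that $j$ is active and has no obstacle. On $E_j$, the machine converges to $j$ on every $(R-L_j)$-positive presentation. We prove $\Pr[E_j]=v$ by induction on primary $j$.

Let $i\in U(j)-\{j\}$. By Lemma 3.2, the members $k<i$ of $U(j)$ are exactly the members of $U(i)-\{i\}$, and they satisfy $L_j\subseteq L_i\subseteq L_k$. If $R$ misses $L_i-L_j$, such a $k$ is therefore an obstacle for $j$ exactly when it is an obstacle for $i$. So the event that $i$ is the least obstacle for $j$ equals

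$$E_i\cap\{R\cap(L_i-L_j)=\emptyset\}.$$

The first of these two events depends only on the coins and $R-L_i$, and the second only on $R\cap L_i$. They are independent, so their intersection has probability $v\,q(j,i)$.

Summing over $i$, we find that $j$ has no obstacle with probability $1-v(W(j)-1)=b_j$. This event is independent of $\xi_j$. Hence $\Pr[E_j]=a_jb_j=v$.

(b) We use a probabilistic form of the locking sequences of [3], constructed effectively in the manner of [1, 9]. Let $M$ weakly infer $\mathcal L$ with probability $v'>v$. We assume that in one step $M$ reads at most one fact and tosses at most one coin.

Let $\tau$ be a sequence of $n$ strings from $L_j$. Run $M$ for $n$ steps on $t[R-L_j]$, where $t$ is any text for $L_j$ beginning with $\tau$. Let $c_j(\tau,i)$ be the probability that $M$ has made a guess and that its latest guess is an index of $L_i$.

This run depends only on $j$, $\tau$, the set $R\cap\{x_1,\ldots,x_n\}$ and $n$ coins. So there are finitely many outcomes, with computable rational probabilities. Since "$L_g\ne L_i$" is semidecidable, so is "$c_i(\tau,i)<v$".

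If $L_j\subseteq L_i$ and $\tau$ is a sequence over $L_j$, then

$$c_j(\tau,i)\ \ge\ q(j,i)\,c_i(\tau,i). \tag{1}$$

Indeed, the event that $R$ misses $L_i-L_j$ is independent of the coins and $R-L_i$, and on this event $R-L_j=R-L_i$.

Call a finite sequence $\sigma$ over $L_i$ *$i$-locked* if $c_i(\tau,i)\ge v$ for every finite sequence $\tau$ over $L_i$ that extends $\sigma$, including $\sigma$ itself. Let $y_1,y_2,\ldots$ be a text for $L_i$ computed from $i$. For $\sigma$ over $L_i$, consider the following procedure $Q(i,\sigma)$.

```
ρ := σ;  list ρ;
for m := 1 to +∞ do
  begin
    search by dovetailing for an extension τ of ρ over L_i
        with c_i(τ,i) < v;
    ρ := τ followed by y_m;  list ρ
  end
```

Suppose that every search succeeds. The listed sequences then converge to a text $t$ for $L_i$ that has infinitely many prefixes $\tau$ with $c_i(\tau,i)<v$. Whenever $M$ succeeds, its latest guess is correct after all sufficiently large numbers of steps. By Fatou's lemma, $M$ succeeds on $t[R-L_i]$ with probability at most $v$, a contradiction. Thus $Q(i,\sigma)$ lists finitely many sequences, and the last one is an $i$-locked extension of $\sigma$.

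Define $S_i$ recursively as the set of all sequences listed by $Q(i,\sigma)$, where $\sigma$ ranges over the empty sequence and those members of $S_1\cup\cdots\cup S_{i-1}$ that are sequences over $L_i$. The sets $S_i$ are finite and uniformly enumerable. By Lemma 3.2, there is a normal system $T$ such that $T_i$ contains every string occurring in a member of $S_i$.

Fix a primary $j$, and write $U_T(j)=\{i_0<\cdots<i_h\}$. Choose an $i_0$-locked $\sigma_0\in S_{i_0}$. Suppose that $\sigma_r\in S_{i_r}$ has been chosen, with $r<h$. Its strings lie in $T_{i_r}\subseteq L_j\subseteq L_{i_{r+1}}$, so it has an $i_{r+1}$-locked extension $\sigma_{r+1}\in S_{i_{r+1}}$.

The sequence $\tau=\sigma_h$ is over $L_j$ and extends every $\sigma_r$. Hence $c_{i_r}(\tau,i_r)\ge v$ for all $r$. The languages $L_{i_r}$ are distinct, so (1) gives

$$1\ \ge\ \sum_{r=0}^h c_j(\tau,i_r)\ \ge\ v\sum_{r=0}^h q(j,i_r)\ =\ v\,W_T(j).$$

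This proves (b). Inference implies weak inference, so the formula follows by letting $v$ range over the rationals. □

For deterministic machines, the sum is replaced by a condition on its individual terms. Here we use inference in the full sense, with the adversary allowed to add negative facts.

**Theorem 3.3.** *Let $\mathcal L$ be an indexed family, $p$ a rate, and $0<v\le1$. Some deterministic machine infers $\mathcal L$ with probability $v$ if and only if there is a system $T$ such that $T_i\subseteq L_j\subsetneq L_i$ implies $q(j,i)\le1-v$.*

**Proof.** ($\Leftarrow$) Enlarge $T$ to a normal system. Use the machine above without the test on $\xi_i$, so that every primary index is active. For primary $j$, the finitely many sets $L_i-L_j$ with $i\in U_T(j)-\{j\}$ are nested. If there are none, the machine always succeeds. Otherwise it succeeds whenever $R$ meets the smallest one, which has probability at least $v$.

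($\Rightarrow$) Let $M$ be such a machine. Since $v>0$, it succeeds on every $\bar L_j$-positive presentation of $L_j$. Using a computable pairing bijection, put $L'_{\langle j,k\rangle}=L_j$. Set $A(\langle j,k\rangle)=\bar L_k$ if $L_j\subseteq L_k$ and $M$ succeeds on every $\bar L_k$-positive presentation of $L_j$. Otherwise set $A(\langle j,k\rangle)=\bar L_j$.

After each guess $g$ is replaced by $\langle g,g\rangle$, the machine satisfies Theorem 2.1(i) for this family and advisor. Let $T'$ be the system given by Theorem 2.1(ii), and put $T_i=T'_{\langle i,i\rangle}$.

Suppose that $T_i\subseteq L_j\subsetneq L_i$. Then $A(\langle j,i\rangle)\not\subseteq\bar L_i$, so $M$ fails on some $\bar L_i$-positive presentation of $L_j$. This presentation is $(R-L_j)$-positive whenever $R$ misses $L_i-L_j$. Hence $v\le1-q(j,i)$. □

At a constant rate $0<p<1$, each $q(j,i)$ in Theorem 3.3 is $0$ or $(1-p)^d$ with $d\ge1$. The optimal probability for deterministic machines is therefore $1$ or $1-(1-p)^d$.

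**Corollary 3.4.** *Let $\mathcal L$ be an indexed family, $p$ a rate, and $\lambda=\liminf_n p(x_n)$.*

(a) *We have $\mathrm{opt}_p(\mathcal L)\ge\lambda$. Moreover, a single deterministic machine infers $\mathcal L$ with probability $p$ at every constant rate $p$.*

(b) *If $\mathcal L$ contains all cofinite languages, then $\mathrm{opt}_p(\mathcal L)=\lambda$.*

(c) *If $\sum_x p(x)<\infty$, then $\mathrm{opt}_p(\mathcal L)=\mathrm{opt}_0(\mathcal L)$, and this number is $0$ or $1/n$ for a positive integer $n$.*

**Proof.** If $T_i\supseteq L_i\cap\{x_1,\ldots,x_N\}$ and $T_i\subseteq L_j\subseteq L_i$, then $L_i-L_j$ contains only strings $x_n$ with $n>N$. We use this in (a) and (c).

(a) Given $0<v<\lambda$, choose $N$ with $p(x_n)\ge v$ for all $n>N$, and apply Theorem 3.3 to $T_i=L_i\cap\{x_1,\ldots,x_N\}$. At a constant rate $p>0$, take $T_i=\emptyset$ and $v=p$. The resulting machine does not refer to $p$.

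(b) We may assume $\lambda<1$. Let $\lambda<\mu<1$, and let $T$ be any system. Start from $K_0=\Sigma^*$. Obtain $K_{r+1}$ from $K_r$ by deleting one string $x$ with $p(x)<\mu$ that belongs to none of the finite sets which $T$ assigns to the primary indices of $K_0,\ldots,K_r$. If $L_j=K_h$, then $W_T(j)\ge\sum_{r=0}^h(1-\mu)^r$. Hence $\sup_jW_T(j)\ge1/\mu$, and Theorem 3.1 gives $\mathrm{opt}_p(\mathcal L)\le\mu$.

(c) At rate $0$, the sum $W_T(j)$ equals $|U_T(j)|$. At rate $p$, it is at most $|U_T(j)|$. Given $0<\delta<1$, choose $N$ with $\sum_{n>N}p(x_n)<\delta$, and put $T'_i=T_i\cup(L_i\cap\{x_1,\ldots,x_N\})$. At rate $p$ we then have $W_T(j)\ge W_{T'}(j)\ge(1-\delta)|U_{T'}(j)|$. So both optimal probabilities are the reciprocal of $\inf_T\sup_j|U_T(j)|$. □

Part (b) applies, for instance, to the nonempty regular languages and to the nonempty context-free languages. The next example gives intermediate values. It generalizes the families used in [4] to separate list sizes.

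**Example 3.5.** Let $p\in(0,1)$ be a constant rate and $\theta=1-p$. For a finite nonempty set $D$ of nonnegative integers, let $\mathcal C_D$ be an indexed family consisting of all $L\subseteq\{a\}^+$ with $|\{a\}^+-L|\in D$. Then

$$\frac1{\mathrm{opt}_p(\mathcal C_D)}=\max_{d\in D}\ \sum_{c\in D,\ c\le d}\theta^{\,d-c}. \tag{2}$$

To see this, let $T$ be normal and let $L_j$ omit $d$ strings of $\{a\}^+$. The languages indexed by $U_T(j)$ are strictly nested, so they omit different numbers of strings. Hence $W_T(j)$ is at most the sum in (2).

Conversely, let $T$ be any system, let $d\in D$, and let $c_0<\cdots<c_h=d$ be the members of $D$ up to $d$. Start with a language $K_0$ that omits $c_0$ strings. Obtain $K_{r+1}$ by deleting $c_{r+1}-c_r$ further strings, avoiding the sets which $T$ assigns to the primary indices of $K_0,\ldots,K_r$. For $L_j=K_h$, the value $W_T(j)$ is at least the sum in (2).

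In particular, $\mathcal C_{\{0,1\}}$ has optimal probability $1/(2-p)$. By Theorem 3.3, deterministic machines achieve only $p$ on this family, which is strictly less.

## 4. The possible optimal probabilities

Fix a constant rational rate $p\in(0,1)$, and put $\theta=1-p$. Let $G(z)$ be the fractional part of $z/\theta$, and define

$$\Lambda_p=\{\,v\in[p,1]\mid G^n(\theta/v)\le\theta/v\ \text{ for every }n\ge1\,\}.$$

There are only countably many indexed families, so we describe the closure of their set of optimal probabilities.

**Theorem 4.1.** *At a constant rational rate $0<p<1$, the closure of $\{\mathrm{opt}_p(\mathcal L)\mid\mathcal L\text{ is an indexed family}\}$ is $\Lambda_p$. The values $\mathrm{opt}_p(\mathcal C_D)$ are already dense in $\Lambda_p$. Moreover:*

(a) *if $p\ge1/2$, then $\Lambda_p$ is a Cantor set of Lebesgue measure zero;*

(b) *if $p<1/2$, then $\Lambda_p$ is the union of $[p,1-p]$ and a Cantor set of Lebesgue measure zero contained in $[1-p,1]$.*

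The proof uses sequences that dominate their shifts, and greedy expansions. Both are standard in the theory of β-expansions [10, 12]. We also use Rényi's theorem [12]: for every real $\beta>1$, the map $z\mapsto\beta z \bmod 1$ on $[0,1)$ has an ergodic invariant probability measure equivalent to Lebesgue measure.

**Proof.** For a binary sequence $e=e_0e_1\cdots$, put

$$f_n(e)=\sum_{k\ge0}e_{n+k}\,\theta^k .$$

Call $e$ *dominant* if $e_0=1$ and $f_n(e)\le f_0(e)$ for every $n$. Let $\Omega=\{f_0(e)\mid e\text{ is dominant}\}$. The dominant sequences form a closed subset of $\{0,1\}^{\mathbb N}$, and $f_0$ is continuous. So $\Omega$ is a compact subset of $[1,1/p]$.

For a nonzero sequence $e$ with finitely many ones, put $m(e)=\max_n f_n(e)$. The maximum is attained at a position $n$ with $e_n=1$, and the tail starting there is dominant. Thus $m(e)\in\Omega$. If $\ell$ is the position of the last one, then (2) gives

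$$m(e)=1/\mathrm{opt}_p(\mathcal C_D)\qquad\text{for }D=\{\ell-n\mid e_n=1\}. \tag{3}$$

*Step 1: $1/\mathrm{opt}_p(\mathcal L)\in\Omega$ for every $\mathcal L$.*

Let $T$ be normal and $j$ primary. By Lemma 3.2(ii), the finite numbers among $|L_i-L_j|$, $i\in U_T(j)$, are distinct, and they include $0$. Let $e$ have its ones at exactly these positions. Infinite differences contribute $0$ to the sums $W_T$. So Lemma 3.2(iii) gives

$$f_n(e)=W_T(i)\qquad\text{whenever }i\in U_T(j)\text{ and }n=|L_i-L_j|<\infty.$$

It follows that $W_T(j)\le m(e)\le\sup_kW_T(k)$. Hence $\sup_kW_T(k)$ is a supremum of members of $\Omega$, and belongs to $\Omega$. Its infimum over normal systems also belongs to $\Omega$. By Lemma 3.2 and Theorem 3.1, this infimum is $1/\mathrm{opt}_p(\mathcal L)$.

*Step 2: every point of $\Omega$ is a limit of other points of the form (3).*

Let $e$ be dominant. If $e$ has infinitely many ones, let $e^N$ agree with $e$ up to position $N$ and be zero afterwards. Then $f_0(e^N)\le m(e^N)<f_0(e)$, and $f_0(e^N)\to f_0(e)$.

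If the last one of $e$ is at position $\ell$, let $e^N$ be $e$ with an additional one at position $N>\ell$. Then $f_0(e)<m(e^N)\le f_0(e)+\theta^{N-\ell}$. In both cases $m(e^N)\ne f_0(e)$ and $m(e^N)\to f_0(e)$.

*Step 3: for $w\in[1,1/p]$, we have $w\in\Omega$ if and only if $1/w\in\Lambda_p$.*

First let $\theta w\ge1$. Then $1/w\in\Lambda_p$, since all values of $G$ are below $1$. To see that $w\in\Omega$, put $w_0=w$ and

$$e_n=\begin{cases}1&\text{if }w_n\ge1,\\0&\text{otherwise,}\end{cases}\qquad w_{n+1}=\frac{w_n-e_n}{\theta}.$$

We have $0\le w_n\le w$ by induction. Indeed, if $e_n=0$ then $w_{n+1}<1/\theta\le w$. If $e_n=1$ then $w_{n+1}\le(w-1)/\theta\le w$, because $pw\le1$. Since the $w_n$ are bounded, iterating $w_n=e_n+\theta w_{n+1}$ gives $w_n=f_n(e)$. So $e$ is dominant and $f_0(e)=w$.

Now let $z=\theta w<1$. Suppose that $w=f_0(e)$ with $e$ dominant, and put $z_n=\theta f_n(e)$. Then $0\le z_n\le z<1$ and $z_n/\theta=e_n+z_{n+1}$. Hence $G^n(z)=z_n\le z$, and $1/w\in\Lambda_p$.

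Conversely, suppose that $z_n=G^n(z)\le z$ for every $n$, and put $e_n=\lfloor z_n/\theta\rfloor$. We have $z_n/\theta\le w=pw+\theta w<2$. So $e$ is binary, and $e_0=1$. Iterating $z_n/\theta=e_n+z_{n+1}$ gives $f_n(e)=z_n/\theta$. Thus $e$ is dominant and $f_0(e)=w$.

*Step 4: the shape of $\Lambda_p$.*

Steps 1–3 prove the assertions about closure and density. They also show that $\Lambda_p$ is compact and has no isolated point. By its definition, it contains $1$ and every $v$ with $p\le v\le\theta$.

By Rényi's theorem with $\beta=1/\theta$ and the ergodic theorem, almost every $z\in[0,1)$ satisfies $\sup_nG^n(z)=1$. This fails for $z=\theta/v$ whenever $v\in\Lambda_p\cap(\theta,1]$. So $\Lambda_p\cap(\theta,1]$ has measure zero.

The closure of this last set adds at most the point $\theta$. It is nonempty, compact, of measure zero and without isolated points, and hence is a Cantor set. This gives (b). If $p\ge1/2$, then $\Lambda_p\subseteq[\theta,1]$, so $\Lambda_p$ itself has all these properties. This gives (a). □

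A gap in $\Lambda_p$ means that any machine whose success probability exceeds the lower end can be replaced by machines whose success probabilities approach or exceed the upper end.

**Example 4.2.** For every indexed family $\mathcal L$ and every integer $d\ge1$,

$$\mathrm{opt}_p(\mathcal L)>\frac1{1+\theta^d}\quad\text{implies}\quad\mathrm{opt}_p(\mathcal L)\ge1-\theta^{d+1}.$$

Indeed, write $1/\mathrm{opt}_p(\mathcal L)=f_0(e)$ with $e$ dominant. Since $f_n(e)<1+\theta^d$ for every $n$, any two ones of $e$ are at least $d+1$ positions apart. Hence $f_0(e)\le1/(1-\theta^{d+1})$.

For $p=1/2$ and $d=1$, no optimal probability lies strictly between $2/3$ and $3/4$. For $p=1/4$, by contrast, the optimal probabilities are dense in $[1/4,3/4]$.

Theorems 3.1 and 4.1 show how much of the benefit of Motoki's advisor remains when the negative facts are reported by chance. Observers who report each one independently with probability $p$ make every indexed family inferable with probability $p$, and this guarantee cannot be raised. Above it, the attainable probability is determined by a weighted count of the tell-tale failures, and the possible values are dense up to $1-p$ and nowhere dense beyond it.
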